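# The Shannon Limit of Deep Neural Network Compression at Every Distortion: A High-dimensional Conjugate Kernel Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep neural networks (DNNs) are pruned, quantized and distilled to save memory, but the smallest error achievable with a given number of bits is known essentially only for linear models. We determine this limit for fully-connected nonlinear networks with Gaussian weights, when the input dimension, the widths and the output dimension are large and comparable. The compressed model is unrestricted and need not be a network.

For activations with no linear component, such as $|t|$ and $\cos t$, we obtain the exact distortion–rate function *at every rate and every depth*. It is attained by pruning neurons, quantizing the remaining weights and smoothing the activations. For general activations, including ReLU, we obtain the whole curve in two limits. With one wide hidden layer, there is a critical rate below which it is optimal to remove neurons and keep the precision fixed. At large depth, the curve is given by the Laplace transform of a branching-process limit, centered at an explicit rate that grows linearly with depth. The lower bounds rest on a Gaussian equivalence theorem for two arbitrarily dependent deep networks.

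## 1 Introduction

How far can a given DNN be compressed, and how does the answer depend on the data? Gu et al. [1] raise this question and approach it through kernels. For high-dimensional Gaussian mixtures, they describe the conjugate kernel (CK) and the neural tangent kernel by a few scalars per layer. They then match these scalars with a sparse ternary network.

The ternary weights in [1] are drawn independently of the original ones. The construction is therefore designed to preserve the kernel, and it does not reproduce the function that the original network computes. Reproducing that function is a problem of lossy source coding [2].

The difficulty lies in the lower bound. A compressor may merge neurons, compensate errors across layers, or distill the network into another architecture. Unless the distortion is small, no Taylor expansion around the original weights controls such schemes.

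We handle all of them by comparing two networks that receive the same codeword. Their cross-covariance obeys a CK-type recursion, however strongly they depend on each other. After a negligible refinement of the code, this recursion can be optimized exactly.

### 1.1 Our contributions

1. Theorem 1 gives the cross-covariance of two deep networks, uniformly over all pairs of typical weights.
2. Theorem 2 gives the exact distortion–rate function at every rate and depth when the activation has no linear component. Algorithm 1 attains it.
3. For general activations, Corollary 1 gives the whole curve for one wide hidden layer, and Theorem 3 gives it in the limit of large depth.

We do not obtain an exact formula when the activation has a linear component and both the depth and the width ratios stay fixed.

### 1.2 Related work

**Neural network model compression.** Kernel-preserving ternarization is studied in [1, 3], random pruning in [4], and one-bit random features in [5]. Constructive guarantees for compressing a given network appear in [6, 7]. These works do not identify the optimal number of bits.

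**Rate–distortion theory.** Gao et al. [2] formulate our problem and solve it for linear models. Isik et al. [8] derive the optimality of sparsity for a distortion measured on the weights. Lifar et al. [9] approach the water-filling limit of one linear layer with a practical algorithm. We know of no earlier exact curve for the end-to-end error of a deep nonlinear network. The determinant in the proof of Theorem 3 plays the role that it has in high-resolution coding [10].

**Random matrix theory and neural networks.** Covariance recursions for one deep random network appear in [11, 12, 13]. Theorem 1 treats two networks, which may be chosen adversarially. Our pruning transition resembles the specialization transitions predicted for Bayesian learning in [14, 15]. The link between compositional kernels and branching processes is due to [16].

Our proofs adapt two known ideas. Polynomials with small tensor flattenings are nearly Gaussian [17, 18], and a little side information removes correlations from a posterior [19, 20].

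### 1.3 Notations and organization of the paper

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_4$ for the entrywise $\ell^4$ norm. The matrix $k[S]$ has entries $k(S_{ij})$. For matrices or vectors, $X\approx Y$ means $\|X-Y\|_F^2=o(p)$. The average over the neurons of layer $\ell$ is $\langle\cdot\rangle_\ell$, and $\xi$ is a standard Gaussian variable.

Section 2 gives the model and Section 3 the results. Section 4 evaluates one formula, and Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

The network has widths $d_0=p,d_1,\dots,d_L$ and computes
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\sigma(z_\ell),\qquad f_W(x)=z_L .$$
Layer $\ell$ has $N_\ell=d_\ell d_{\ell-1}$ weights, and $N=\sum_\ell N_\ell$.

**Assumption 1 (High-dimensional asymptotics).** As $p\to\infty$ with $L$ fixed:

1. each $d_\ell/p$ converges in $(0,\infty)$, and we set $\pi_\ell=\lim N_\ell/N$;
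2. $x$ follows a mixture of a fixed number of laws $\mathcal N(\mu_c,\Omega_c)$, with $\|\mu_c\|^2=o(p)$ and $\Omega_c^{1/2}\approx\Omega^{1/2}$;
3. $\operatorname{tr}\Omega=p$, the norms $\|\Omega\|$ and $\|\Omega^{-1}\|$ are bounded, and the spectral law of $\Omega$ converges to a law with quantile function $v_0$.

**Assumption 2 (On weights).** We have $W_\ell=\theta_\ell/\sqrt{d_{\ell-1}}$, where $\theta\in\mathbb R^N$ has the standard Gaussian law $\gamma$.

**Assumption 3 (On the activation).** The function $\sigma$ is Lipschitz and not linear, with $\mathbb E\sigma(\xi)=0$ and $\mathbb E\sigma(\xi)^2=1$.

The centering is the same as in [1]. Named activations are understood to be centered and normalized.

Expand $\sigma=\sum_{r\ge1}c_r\mathrm{He}_r/\sqrt{r!}$ in Hermite polynomials, and put
$$a=c_1,\quad b^2=1-a^2,\quad \varphi(t)=\sigma(t)-at,\quad k(\rho)=\sum_{r\ge2}c_r^2\rho^r,\quad \kappa(\rho)=a^2\rho+k(\rho).$$
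Thus $\kappa$ is the map in the CK recursion, and $k$ is its nonlinear part. Let
$$\beta=k'(1),\qquad \chi=a^2+\beta=\mathbb E\sigma'(\xi)^2>1 .$$
We extend $k$ continuously by constants outside $[-1,1]$. It is Lipschitz, and
$$|k(s)|\le s^2,\qquad |k(s)-k(t)|\le\beta|s-t|(|s|+|t|).\tag{1}$$

The distortion is $d(f,\hat f)=\mathbb E_x\|f(x)-\hat f(x)\|^2/d_L$. The smallest distortion achievable with $R$ bits per original weight is
$$D_p(R)=\inf_{|\mathcal C|\le2^{NR}}\ \mathbb E_W\min_{\hat f\in\mathcal C}d(f_W,\hat f),$$
where $\mathcal C$ ranges over sets of **arbitrary** measurable functions. The zero function has distortion $1+o(1)$.

## 3 Main results

Stack the pre-activations as $z=(z_1,\dots,z_L)$, and let $u=\varphi(z)$. Primes refer to a second network $W'$ on the same input. Covariances are taken over the input.

**Theorem 1 (Gaussian equivalent for two networks).** Let Assumptions 1–3 hold with $x=\Omega^{1/2}g$ and $g\sim\mathcal N(0,I_p)$. There are sets $\mathcal T$ of weights with $\gamma(\mathcal T)\to1$ such that, uniformly over all $W,W'\in\mathcal T$,
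$$\mathbb Eu\approx0,\qquad \operatorname{Cov}(u,g)\approx0,\qquad \operatorname{Cov}(u)\approx b^2I,\qquad \operatorname{Cov}(u,u')\approx k[\operatorname{Cov}(z,z')].$$

Uniformity is essential, because the compressor decides which networks share a codeword.

Suppose now that $a=0$. This holds for every even activation, and these are the activations called covariance-oriented in [1]. A *rate profile* is a family of measurable functions $r_\ell:[0,1]^2\to[0,\infty)$. It assigns $r_\ell(s,t)$ bits to the weight from neuron $t$ of layer $\ell-1$ to neuron $s$ of layer $\ell$. Starting from the data spectrum $v_0$, define
$$m_\ell(s)=\int_0^1\big(1-4^{-r_\ell(s,t)}\big)v_{\ell-1}(t)\,dt,\qquad v_\ell=k(m_\ell).\tag{2}$$

**Theorem 2 (Exact limit at every rate and depth).** Let Assumptions 1–3 hold with $a=0$. For every $L\ge1$ and $R>0$,
$$\lim_{p\to\infty}D_p(R)=D^*(R):=1-\sup\Big\{\int_0^1m_L\ :\ \sum_{\ell}\pi_\ell\iint r_\ell\le R\Big\}.$$
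Algorithm 1 comes arbitrarily close to this value.

**Algorithm 1 (Optimal compression for $a=0$).**

1. Choose a nearly optimal step profile of rate below $R$, and compute (2).
2. Write the first layer in the eigenbasis of $\Omega$.
3. Vector-quantize the weights with a random Gaussian codebook, giving entry $(\ell,i,j)$ the rate $r_\ell(i/d_\ell,j/d_{\ell-1})$.
4. Give hidden neuron $i$ of layer $\ell$ the activation $t\mapsto\mathbb E\,\sigma(t+\sqrt{1-m}\,\xi)$, where $m=m_\ell(i/d_\ell)$.
5. Delete the weights with rate zero and the hidden neurons with $m=0$.

We make no claim about the running time of step 3.

**Remark 1 (On data and depth).** Isotropic data are the hardest case. When $v_0\equiv1$, Jensen's inequality lets us take $r_1(s,t)$ independent of $t$, and such a profile performs identically for every spectrum.

For $L\ge2$, (1) and (2) give $1-D^*(R)\le(CR)^{2^{L-2}}$. Since $D^*(R)<1$ for $R>0$, the curve is not convex when $L\ge3$, unlike that of a memoryless source.

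The next result allows any activation.

**Corollary 1 (Pruning transition).** Let Assumptions 1–3 hold with $L=2$ and $\Omega=I$. Define
$$\psi(R)=\max\big\{k(1-4^{-r_1})(1-4^{-r_2}):\ r_1,r_2\ge0,\ \pi_1r_1+\pi_2r_2=R\big\}.$$
Let $\hat\psi$ be its least concave majorant, and let $\epsilon=\lim d_0d_2/N$. For $0\le r<R/\epsilon$,
$$b^2-\hat\psi(R)\le\liminf_pD_p(R)\le\limsup_pD_p(R)\le b^2-\hat\psi(R-\epsilon r)+a^24^{-r}.$$
Hence the curve tends to $b^2-\hat\psi(R)$ as the hidden layer widens with $d_0/d_2$ fixed. Moreover, $\psi(R)/R$ is maximized at some $R_*>0$, and $\hat\psi(R)=R\,\psi(R_*)/R_*$ for $R\le R_*$.

Below $R_*$, the optimal code for the nonlinear part keeps a fraction $R/R_*$ of the neurons, at a precision that does not depend on $R$.

We turn to large depth. Consider the Galton–Watson process $(Z_n)$ in which an individual has $r$ children with probability $c_r^2$. Its mean offspring number is $\chi$. Assume that
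$$\sum_rc_r^2\,r\log r<\infty.\tag{3}$$
This holds for ReLU, for $|t|$, and whenever $\sigma'$ is Lipschitz. By the Kesten–Stigum theorem [21], $Z_n/\chi^n$ converges to a variable $Z_\infty>0$ of mean one.

For $0\le\alpha<1$, consider the map that sends the limiting spectral law of $X\succeq0$ to that of $(1-\alpha)I+\alpha WXW^\top$. Here $W$ is an independent $p\times p$ matrix with $\mathcal N(0,1/p)$ entries. The map has a unique fixed point $\nu_\alpha$ of finite mean (Lemma 5). Put
$$J=\iint\ln\Big(\tfrac\beta\chi\,s+b^2t-\tfrac\beta\chi\,b^2\Big)\,\nu_{a^2}(ds)\,\nu_{a^2/\chi}(dt).$$
When $a=0$, we have $J=0$.

**Theorem 3 (Exact limit at large depth).** Let Assumptions 1–3 and (3) hold, with all widths equal to $p$. For $t>0$, set
$$R_L(t)=\frac{L-1}4\log_2\chi+\frac12\log_2\frac{Le^J}{t}.$$
Then
$$\lim_{L\to\infty}\limsup_{p\to\infty}\Big|D_p\big(R_L(t)\big)-\big(1-\mathbb Ee^{-tZ_\infty}\big)\Big|=0 .$$

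As $t$ ranges over $(0,\infty)$, this covers every distortion in $(0,1)$.

**Remark 2 (On ternary networks).** At any fixed number of bits per weight, the optimal distortion tends to that of the zero function as $L\to\infty$. This applies to every ternary network of the original size. For centered ReLU, $\chi=\pi/(\pi-1)$, so each added layer asymptotically costs about $0.14$ more bits per weight, averaged over the whole network.

## 4 Numerical evaluation

We evaluate Corollary 1 for ReLU with $d_0=d_2$, where
$$k(\rho)/b^2=\frac{\sqrt{1-\rho^2}+\rho\arcsin\rho-1}{\pi/2-1}.$$
Solving the stationarity equations numerically gives $R_*\simeq1.39$. Surviving neurons keep about $1.64$ bits per incoming weight and $1.14$ bits per outgoing weight. The table shows the fraction of the nonlinear variance that is retained.

| Bits per original weight | 0.25 | 0.5 | 1 | 1.39 |
|---|---|---|---|---|
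| All neurons treated equally, $\psi/b^2$ | 0.03 | 0.12 | 0.41 | 0.61 |
| Optimum, $\hat\psi/b^2$ | 0.11 | 0.22 | 0.44 | 0.61 |

No network was simulated, and no proof depends on these values.

## 5 Conclusion and perspectives

For activations with no linear component, pruning, quantization and a change of activation reach the Shannon limit at every rate and depth. For general activations, we found the whole curve for one wide hidden layer and at large depth.

The remaining finite-depth case requires joint coding of Gaussian matrices and their products, as Lemma 4 shows, and we have not solved it. Networks with few outputs, and weights shaped by feature learning, are also outside our results.

# Supplementary Material

## A Proofs of theorems and auxiliary results

We use three standard facts.

- **Shannon's covering lemma** [22, §9.3]. Let $(\theta,\eta)$ be jointly distributed with $\theta\sim\gamma$. Suppose that, with probability tending to one, $(\theta,\eta)\in\mathcal E$ and the information density $\log_2(dP_{\theta|\eta}/d\gamma)(\theta)$ is at most $I_p$. Then there is a list of at most $2^{I_p+p}$ values of $\eta$ such that, with probability tending to one, some listed value satisfies $(\theta,\eta)\in\mathcal E$.
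- **Majorization** [23, Ch. 3 and §5.5]. For positive semidefinite $X,Y$ with decreasingly ordered eigenvalues, $\lambda(X\circ Y)\prec_w\lambda(X)\circ\lambda(Y)$ and $\lambda(X+Y)\prec_w\lambda(X)+\lambda(Y)$. If $y\prec_wy'$, then $y\le\Xi y'$ entrywise for some doubly stochastic $\Xi$.
- **Dual Sudakov inequality** [24, §3.3]. For any norm $|\cdot|$, a Euclidean ball of radius $\varrho$ is covered by $\exp(C\varrho^2(\mathbb E|G|)^2/\eta^2)$ balls of $|\cdot|$-radius $\eta$. Here $G$ is standard Gaussian.

### A.1 Setup and notations

Take $x=\Omega^{1/2}g$ for now. Since $h_\ell=az_\ell+u_\ell$,
$$z=Ag+Pu,\qquad A_\ell=a^{\ell-1}W_\ell\cdots W_1\Omega^{1/2},\qquad P_{\ell m}=a^{\ell-1-m}W_\ell\cdots W_{m+1}\quad(m<\ell).$$
The other blocks of $P$ vanish, and $0^0=1$. The index $\ell$ selects a block row, and $i$ selects a single row. Put $\Sigma=AA^\top+b^2PP^\top$.

**Typical weights.** With $C_0$ a large constant, let $\mathcal T$ be defined by the following conditions.

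- **(T1)** $\|W_\ell\|\le C_0$ and $\big|\|\theta_\ell\|_F^2/N_\ell-1\big|\le p^{-1/4}$.
- **(T2)** The entries of $P$ are at most $p^{-1/2}\log p$ in absolute value, and those of $\Sigma-I$ are at most $p^{-1/4}$.
- **(T3)** The empirical mixed moments of order at most four of the rows of $\sqrt pP_\ell$ are within $p^{-1/4}$ of those of a centered Gaussian vector with independent coordinates. Its coordinates in layer $m<\ell$ have variance $a^{2(\ell-1-m)}p/d_m$, and the others vanish.

Then $\gamma(\mathcal T)\to1$. Condition (T1) is standard. For the others, use induction on $\ell$ and the identity
$$[A_\ell,P_\ell]=W_\ell\,[aA_{\ell-1},\,aP_{\ell-1}+E_{\ell-1}]\qquad(\ell\ge2),$$
where $E_{\ell-1}$ extracts layer $\ell-1$. Given the earlier layers, the rows are independent Gaussian vectors whose entries have variance $O(1/p)$. This bounds the entries of $P$.

Each remaining quantity is a polynomial of degree at most four in $W_\ell$. Its conditional variance is $O(1/p)$, and by induction its conditional mean is within $p^{-1/2+o(1)}$ of the stated value. Hypercontractivity and a union bound complete the step.

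**Codes as partitions.** Given a partition of $\mathcal T$, draw $W\sim\gamma(\cdot|\mathcal T)$ and call its cell $T$. Then draw $W'$ independently from $\gamma(\cdot|T)$. The best codeword for a cell is its mean function, and the resulting distortion is $\frac12\mathbb E\,d(f_W,f_{W'})$.

A codebook gives a partition by nearest codeword. A partition gives a codebook consisting of the cell means and the zero function. The complement of $\mathcal T$ contributes $o(1)$, because $d(f_W,0)$ has a bounded second moment. We may therefore optimize over partitions.

Typical networks are $O(1)$-Lipschitz. The mixture can be coupled to $\Omega^{1/2}g$ with mean squared error $o(p)$, which changes every pairwise distortion by $o(1)$. It thus suffices to treat $x=\Omega^{1/2}g$.

### A.2 Proof of Theorem 1

All families of random variables below have $O(p)$ members, and $\|Y\|_{\rm av}^2=p^{-1}\sum_i\mathbb EY_i^2$. We write $\varepsilon_p$ for any bound of the form $p^{-1/2+o(1)}$. The multiple Wiener integral of order $n$ with respect to $g$ is $I_n$.

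A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups. A family $Y$ is **flat** if

- $Y_i=\sum_{n=1}^{n_0}I_n(f_{i,n})$, with symmetric tensors and $n_0$ independent of $p$;
- $\|\operatorname{Cov}(Y)\|=O(1)$;
- every flattening of every $f_{i,n}$ has operator norm at most $\varepsilon_p$.

Its Wick powers are
$$Y_i^{\diamond r}=\sum_{n_1,\dots,n_r}I_{n_1+\dots+n_r}(f_{i,n_1}\otimes\dots\otimes f_{i,n_r}).$$

**Lemma 1.** Let $Y$ be flat with unit variances, and fix $r,s\ge2$.

1. $\max_i\|\mathrm{He}_r(Y_i)-Y_i^{\diamond r}\|_{L^2}\le\varepsilon_p$.
2. $\|\operatorname{Cov}(Y^{\diamond r},Y^{\diamond s})-\delta_{rs}r!\operatorname{Cov}(Y)^{\circ r}\|_F\le p^{o(1)}$.
3. If $\|P\|=O(1)$ and $\max|P_{ij}|\le\varepsilon_p$, then $PY^{\diamond r}$ is flat.

*Proof.* The diagram formula [25, Ch. 3] expresses products of multiple integrals as sums over pairings of indices belonging to different tensors.

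Consider a complete contraction, viewed as a graph whose vertices are tensors, and order the vertices. Each tensor acts as a map from its indices paired with earlier vertices to those paired with later ones. The contraction is the composition of these maps, tensored with identities. Each map has norm $O(1)$, and **a tensor $f_{i,n}$ with both an earlier and a later neighbor contributes $\varepsilon_p$**.

(1) Expand $Y_i^r$. The diagrams in which every factor is either entirely unpaired or entirely paired with one other factor sum to
$$\sum_j\binom r{2j}(2j-1)!!\,Y_i^{\diamond(r-2j)}.$$
To bound any other diagram in $L^2$, contract its unpaired indices with a unit test tensor placed last. Some factor then has two distinct neighbors and can be placed between them. The diagram is therefore at most $\varepsilon_p$. The displayed coefficients are those of $t^r$ in the Hermite basis, so inverting the triangular relation proves (1).

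(2) A diagram for $\mathbb E[Y_i^{\diamond r}Y_j^{\diamond s}]$ has an underlying simple bipartite graph with $r$ and $s$ vertices, none isolated. The perfect matchings contribute $\delta_{rs}r!(\mathbb EY_iY_j)^r$.

Suppose the graph contains a path on four vertices, or two disjoint paths on three vertices. A suitable order then gives the bound $\varepsilon_p^2$. The resulting matrix in $(i,j)$ has Frobenius norm at most $Cp\varepsilon_p^2=p^{o(1)}$.

In the remaining case, every component is a star and exactly one has more than two vertices. Since $r,s\ge2$, there is another component, which is a single edge. The diagram is then at most $\varepsilon_p|\langle f_{i,n},f_{j,n}\rangle|$. The Gram matrix of $(f_{i,n})_i$ has bounded operator norm, so the Frobenius norm is at most $C\varepsilon_p\sqrt p=p^{o(1)}$.

(3) The Gram matrix of the tensor products is a Hadamard product of Gram matrices of bounded norm. This bounds the covariance. Symmetrization averages over permutations of indices, so it remains to bound each flattening of
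$$\sum_jP_{ij}\,f_{j,n_1}\otimes\dots\otimes f_{j,n_r}.$$

- If no factor is split, the flattening is $X\operatorname{diag}(P_{ij})_jX'^\top$ with $\|X\|,\|X'\|=O(1)$. Its norm is at most $\varepsilon_p$.
- If one factor is split, use the bounded Gram matrix of an unsplit factor. The norm is at most $C(\sum_jP_{ij}^2\varepsilon_p^2)^{1/2}$.
- If at least two factors are split, the norm is at most $C\sum_j|P_{ij}|\varepsilon_p^2\le C\sqrt p\,\varepsilon_p^2$.

All three bounds are $p^{-1/2+o(1)}$. ∎

Call $Y$ **nearly flat** if, for each $\eta>0$, some flat family $\tilde Y$ satisfies $\limsup_p\|Y-\tilde Y\|_{\rm av}\le\eta$. Sums and concatenations preserve this property.

**Lemma 2.** Let $Y$ be nearly flat, with $(\operatorname{Var}Y_i)_i\approx\mathbf 1$. Suppose that $\operatorname{Cov}(Y)$ and $\operatorname{Cov}(\varphi(Y))$ have bounded norms. Then
$$\mathbb E\varphi(Y)\approx0,\qquad\operatorname{Cov}(\varphi(Y),g)\approx0,\qquad\operatorname{Cov}(\varphi(Y))\approx k[\operatorname{Cov}(Y)].$$
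Moreover, $P\varphi(Y)$ is nearly flat for every $P$ as in Lemma 1.

*Proof.* To standardize a family, center and rescale each member whose standard deviation is at least $1/2$. Replace the others by coordinates of $g$, using each coordinate $O(1)$ times. This preserves flatness and bounded covariance. It moves $Y_i$ by at most $|\mathbb EY_i|+3|\operatorname{sd}(Y_i)-1|$ in $L^2$.

The standardization $\hat Y$ of $Y$ therefore satisfies $\|\hat Y-Y\|_{\rm av}\to0$. We may also take the flat approximation $\tilde Y$ to have unit variances.

Choose $r_0$ with $\sum_{r>r_0}c_r^2\le\eta^2$, and set $G=\sum_{r=2}^{r_0}c_r\tilde Y^{\diamond r}/\sqrt{r!}$. By Lemma 1(1), the moments of $\tilde Y_i$ converge to Gaussian moments uniformly in $i$. Expectations of continuous functions of polynomial growth therefore converge too. Since $\varphi$ is Lipschitz,
$$\limsup_p\|\varphi(Y)-G\|_{\rm av}\le C\eta,$$
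with $C$ independent of $\eta$. The family $G$ is orthogonal to constants and to $g$, and $PG$ is flat. This proves all claims except the covariance formula.

For that formula, use the trace norm $\|\cdot\|_{\rm tr}$. Two families of bounded mean square norm, at root mean square distance $O(\eta)$, have Gram matrices within $O(\eta p)$ in trace norm. Apply this to $\varphi(Y)$ and $G$.

Apply it also to the vectors $\bigoplus_{r\ge2}c_r\hat Y_i^{\otimes r}$ and $\bigoplus_{r\ge2}c_r\tilde Y_i^{\otimes r}$. Their Gram matrices are $k[\operatorname{Cov}\hat Y]$ and $k[\operatorname{Cov}\tilde Y]$, and their squared distance is at most $\beta\|\hat Y_i-\tilde Y_i\|_{L^2}^2$. Together with Lemma 1(2), this gives
$$\|\operatorname{Cov}\varphi(Y)-k[\operatorname{Cov}\hat Y]\|_{\rm tr}\le C\eta p+o(p).$$
The left side does not depend on $\eta$, so it is $o(p)$. Both matrices have bounded operator norm, the second because (1) bounds its absolute row sums. They are therefore equal up to $\approx$. Finally, $\operatorname{Cov}\hat Y\approx\operatorname{Cov}Y$ and $k$ is Lipschitz. ∎

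*End of proof of Theorem 1.* Take arbitrary sequences $W,W'\in\mathcal T$. The maps $g\mapsto z,u,z',u'$ are $O(1)$-Lipschitz, so the Gaussian Poincaré inequality bounds all their covariances.

We claim that $z_{\le\ell}$ is nearly flat, with covariance $\approx\Sigma_{\le\ell}$. For $\ell=1$, it is linear in $g$. If the claim holds at $\ell$, then Lemma 2, (1) and (T2) give
$$\operatorname{Cov}(u_{\le\ell})\approx k[\Sigma_{\le\ell}]\approx b^2I,\qquad\operatorname{Cov}(u_{\le\ell},g)\approx0.$$
The identity $z=Ag+Pu$ and the last assertion of Lemma 2 give the claim at $\ell+1$.

Now apply Lemma 2 to the concatenation $(z,z')$. The sequences were arbitrary, so the conclusions are uniform. ∎

### A.3 Refining a code at negligible cost

Write $S=\operatorname{Cov}(z,z')$ and $\bar S=\mathbb E[S|T]$. The matrix $\bar S$ is the Gram matrix of the cell means of the centered functions $z_i$.

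Call $\langle\bar S_{ii}\rangle_L$ the **value** of the cell. It lies in $[0,1+o(1)]$, and refinement cannot decrease its mean. By Theorem 1, the distortion of a partition is
$$1-\mathbb E\langle\bar S_{ii}\rangle_L+o(1).\tag{4}$$

**Lemma 3.** Every cell can be split into $e^{o(N)}$ cells so that, conditionally on the original cell and with $\bar S$ computed in the new partition,
$$\mathbb E\|S-\bar S\|_4^4\le Cp^{3/4}.$$

*Proof.* Regard the centered $z_i$ as elements of $L^2(g)$. For the current partition, put
$$\bar z_i=\mathbb E[z_i|T],\qquad X_i=\max_j|\langle z_i-\bar z_i,z_j'\rangle|.$$
In each cell, fix a value of $W'$ for which the conditional mean of $\sum_iX_i$ is at least its average. Split the cell according to the maximizing indices and signs for all $i$. This creates $e^{O(p\log p)}$ pieces.

The maximizing vector $\pm z_j'$ is constant on each piece and has bounded norm. If $\bar z_i^+$ denotes the new cell mean, Cauchy–Schwarz gives
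$$\Big(\sum_i\mathbb EX_i\Big)^2\le Cp\sum_i\mathbb E\|\bar z_i^+-\bar z_i\|^2.$$
The last sum is the increment of $\sum_i\mathbb E\|\bar z_i\|^2$, a quantity bounded by $Cp$. Among $\lceil\sqrt p\rceil$ successive partitions, one therefore satisfies $\sum_i\mathbb EX_i\le Cp^{3/4}$. It has $e^{O(p^{3/2}\log p)}$ cells.

For this partition, write
$$S_{ij}-\bar S_{ij}=\langle z_i-\bar z_i,z_j'\rangle+\langle\bar z_i,z_j'-\bar z_j\rangle.$$
Since $\operatorname{Cov}(z')$ is bounded, $\sum_j\langle z_i-\bar z_i,z_j'\rangle^4\le CX_i^2\le C'X_i$. The second term satisfies the same total bound, by Jensen's inequality and symmetry. ∎

A cell is **pure** if $\mathbb E[\|S-\bar S\|_4^4\,|\,T]\le p^{7/8}$. After the refinement, pure cells carry all but $o(1)$ of the conditional mass.

By (1) and Cauchy–Schwarz, matrices of bounded norm satisfy
$$\|X-Y\|_4^4=o(p)\ \Longrightarrow\ k[X]\approx k[Y].\tag{5}$$
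The same implication holds in expectation.

### A.4 Proof of Theorem 2

The quantity $\int m_L$ is Lipschitz in the $L^1$ norms of $v_0$ and of the functions $1-4^{-r_\ell}$. Multiplying a profile by $1-\eta$ changes these functions by at most $\eta$. Hence $D^*$ is continuous on $(0,\infty)$, and bounded step profiles of rate below $R$ approach the supremum.

#### A.4.1 Achievability

Fix such a profile. For an entry $e$ of rate $r_e$, write $\theta_e=\hat\theta_e+\zeta_e$. Take the summands to be independent centered Gaussians of variances $1-4^{-r_e}$ and $4^{-r_e}$. The information density is $\sum_er_e+o(N)$ in probability.

Let $\hat z_\ell,\hat h_\ell$ be the layers of the network in Algorithm 1 with weights $\hat\theta$. Given $x$ and the earlier layers, the pairs $(z_{\ell,i},\hat z_{\ell,i})$ are independent and Gaussian. By induction, their covariance converges to
$$\begin{pmatrix}1&m\\m&m\end{pmatrix},\qquad m=m_\ell(i/d_\ell).$$
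For $\ell=1$, this is the law of large numbers in the eigenbasis of $\Omega$. Under the limiting law, $\hat h=\mathbb E[\sigma(z)|\hat z]$, so $\mathbb Eh\hat h=\mathbb E\hat h^2=k(m)$. The law of large numbers on each block then gives (2) at the next layer.

Thus $\|z_L-\hat z_L\|^2/d_L\to1-\int m_L$ in probability over $(x,\theta,\hat\theta)$. Bounded higher moments give convergence in $L^1$. The distortion, which is the average over $x$, therefore converges in probability. The covering lemma now provides the codebook.

#### A.4.2 Converse

Refine a code of rate $R$ by Lemma 3. In this part, $\approx$ is understood in mean square, and $S_\ell$ is the diagonal block of $S$ for layer $\ell$.

**Step 1: a short summary of the cell.** Obtain $\Psi$ from $\bar S$ by rounding its entries toward zero to multiples of $1/\log p$. Since $\|\bar S\|_F^2=O(p)$, the matrix $\Psi$ has $O(p\log^2p)$ nonzero entries and entropy $o(N)$. Also $\|\bar S-\Psi\|_4^4=o(p)$.

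Lemma 3 and Jensen's inequality give $\mathbb E\|S-\mathbb E[S|\Psi]\|_4^4=o(p)$. Since $a=0$, we have $h_\ell=u_\ell$. Theorem 1 and (5) yield
$$\operatorname{Cov}(h_\ell,h_\ell')\approx k\big[\mathbb E[S_\ell|\Psi]\big].\tag{6}$$

**Step 2: coordinates and rates.** We define positive semidefinite matrices $K_\ell$ that depend only on $\Psi$, starting from $K_0=\Omega$. With $\bar W_\ell=\mathbb E[W_\ell|T]$, diagonalize
$$K_{\ell-1}=V\operatorname{diag}(y_{\ell-1})V^\top,\qquad Q_\ell:=\mathbb E[\bar W_\ell K_{\ell-1}\bar W_\ell^\top|\Psi]=U\operatorname{diag}(\lambda_\ell)U^\top.$$
Put $\tilde\theta_\ell=U^\top\theta_\ell V$. For each entry $e=(\ell,i,j)$, define
$$s_e=\mathbb E[\tilde\theta_e^2|\Psi],\qquad 4^{-r_e}=\mathbb E[\operatorname{Var}(\tilde\theta_e|T)|\Psi]/s_e,\qquad(\Gamma_\ell)_{ij}=1-4^{-r_e}.$$
Then $\lambda_{\ell,i}=d_{\ell-1}^{-1}\sum_js_e(\Gamma_\ell)_{ij}\,y_{\ell-1,j}$. Dropping the factors $s_e$, set
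$$\bar\lambda_\ell=\Gamma_\ell y_{\ell-1}/d_{\ell-1},\qquad\bar Q_\ell=U\operatorname{diag}(\bar\lambda_\ell)U^\top,\qquad K_\ell=k[\bar Q_\ell].$$
Inductively, $\operatorname{tr}K_{\ell-1}\le d_{\ell-1}$. Hence $0\preceq\bar Q_\ell\preceq I$, and so $0\preceq K_\ell\preceq I$.

**Step 3: the cost of these rates.** In any orthonormal coordinates, every law $\mu$ satisfies
$$\mathrm{KL}(\mu\|\gamma)\ge\tfrac12\sum_e\big(\mathbb E_\mu\theta_e^2-1-\ln\operatorname{Var}_\mu\theta_e\big).\tag{7}$$
Apply (7) in the coordinates $\tilde\theta$ to $\gamma(\cdot|T)$, whose divergence is $\ln(1/\gamma(T))$. Jensen's inequality and $s-1\ge\ln s$ give
$$R_\Psi:=\frac1N\sum_er_e\le\frac1N\,\mathbb E\Big[\log_2\frac1{\gamma(T)}\,\Big|\,\Psi\Big].$$
There are at most $2^{NR+o(N)}$ cells, so $\mathbb E(R_\Psi-R)_+\to0$.

Apply (7) also to the law of $\theta$ given $\Psi$, whose mean divergence is $o(N)$. This gives $\mathbb E\sum_e(s_e-1-\ln s_e)=o(N)$, and hence $\mathbb E\sum_e|s_e-1|=o(N)$. Since both matrices have bounded norm, $Q_\ell\approx\bar Q_\ell$.

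We have the exact identity $S_\ell=W_\ell\operatorname{Cov}(h_{\ell-1},h_{\ell-1}')W_\ell'^\top$. Conditional independence, (6) and induction now give
$$\mathbb E[S_\ell|\Psi]\approx\bar Q_\ell,\qquad\operatorname{Cov}(h_\ell,h_\ell')\approx K_\ell.$$
By (4), the distortion is $1-\mathbb E\langle\bar\lambda_{L,i}\rangle_L+o(1)$.

**Step 4: mixing neurons does not help.** The bases $U$ may mix different neurons. Apply the majorization facts to each Hadamard power and then to their sum. This gives $y_\ell\prec_wk(\bar\lambda_\ell)$. Hence $y_\ell\le\Xi_\ell k(\bar\lambda_\ell)$ for some doubly stochastic $\Xi_\ell$. Put $\Xi_0=I$.

Define a step profile whose matrix of values $1-4^{-r}$ in layer $\ell$ is $\Gamma_\ell\Xi_{\ell-1}$. By convexity of $-\log(1-t)$, its rate is at most $R_\Psi$.

Run (2) for this profile, starting from the eigenvalues of $\Omega$. Then $m_1=\bar\lambda_1$, and inductively
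$$m_{\ell+1}=\Gamma_{\ell+1}\Xi_\ell k(m_\ell)/d_\ell\ \ge\ \Gamma_{\ell+1}y_\ell/d_\ell=\bar\lambda_{\ell+1}.$$
The spectrum of $\Omega$ and the ratios $N_\ell/N$ converge. So, for any $\eta>0$, on the event $R_\Psi\le R+\eta$ we have
$$\langle\bar\lambda_{L,i}\rangle_L\le1-D^*(R+2\eta)+o(1).$$
This event has probability tending to one. Continuity of $D^*$ completes the proof. ∎

### A.5 Proof of Corollary 1

Write $f_W(x)=aW_2W_1x+b\tilde f_W(x)$, where $\tilde f_W$ has activation $\varphi/b$. By Theorem 1, uniformly over typical pairs,
$$d(f_W,f_{W'})=a^2\|W_2W_1-W_2'W_1'\|_F^2/d_2+b^2d(\tilde f_W,\tilde f_{W'})+o(1).$$

Theorem 2 applies to $\tilde f_W$. By Jensen's inequality, each hidden neuron may be given one incoming rate and one outgoing rate. Optimizing over the distribution of these rates shows that the limit for $b\tilde f_W$ is $b^2-\hat\psi(R)$. Dropping the linear term proves the lower bound.

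With high probability, $\|W_2W_1\|_F^2=(1+o(1))d_2$. A Euclidean ball in dimension $d_0d_2$ is covered by $2^{d_0d_2(r+o(1))}$ balls of relative radius $2^{-r}$. Intersect the resulting partition with an optimal one for $\tilde f_W$. This proves the upper bound.

Finally, $\psi$ is continuous, bounded, positive on $(0,\infty)$, and $O(R^3)$ at zero. So $\psi(R)/R$ has a maximizer $R_*>0$. The line through the origin and $(R_*,\psi(R_*))$ dominates $\psi$, and therefore equals $\hat\psi$ on $[0,R_*]$. ∎

### A.6 Proof of Theorem 3

In this section, the constants $c,C$ do not depend on $L$. The symbol $o(1)$ refers to $p\to\infty$ at fixed $L$, and $o_L(1)$ to the subsequent limit $L\to\infty$. For two networks in a cell, write $\delta A=A-A'$ and $\delta P=P-P'$.

#### A.6.1 Error propagation in a pure cell

**Lemma 4.** Take a sequence of pure cells, with expectations conditional on the cell. Along a subsequence, the limits
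$$q_\ell=\lim\frac1{2p}\mathbb E\big(\|\delta A_\ell\|_F^2+b^2\|\delta P_\ell\|_F^2\big)$$
exist. There are numbers $\rho_\ell\in[0,1]$ and random variables $n_\ell\in[0,\rho_\ell]$ such that
$$\rho_1=1,\qquad\rho_{\ell+1}=a^2\rho_\ell+\mathbb E\,k(\rho_\ell-n_\ell),\tag{8}$$
and the value of the cell tends to $\rho_L-\mathbb En_L$.

If $\|\delta A_\ell\|,\|\delta P_\ell\|\le\eta$ throughout the cell, then $n_\ell\le\eta^2$ and
$$0\le q_\ell-\mathbb En_\ell\le\eta^2\sum_{m\le\ell}(1-\rho_m).\tag{9}$$

*Proof.* The matrices $K=\mathbb E\operatorname{Cov}(u,u')$ and $M=\frac12\mathbb E\operatorname{Cov}(u-u')$ are positive semidefinite. Theorem 1 and (5) give $K+M\approx b^2I$ and $K\approx k[\bar S]$. They also give $\operatorname{Cov}(u,u')\approx K$ in mean square. Thus $\bar S\approx\mathbb E[AA'^\top+PKP'^\top]$.

Polarization yields, as an equivalence of vectors indexed by $i$,
$$\bar S_{ii}\approx1-\mathbb E\,P_i(b^2I-k[\bar S])P_i^\top-e_i,\qquad e_i=\tfrac12\mathbb E\big(\|\delta A_i\|^2+\delta P_iK\delta P_i^\top\big)\ge0.$$

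By (1), the matrix $X=b^2I-k[\bar S]$ has bounded entries and $\sum_{j,j'}|X_{jj'}|=O(p)$. Apply (T3) term by term. The first two empirical moments of $P_iXP_i^\top$ over layer $\ell$ agree, up to $o(1)$, with those for Gaussian rows with independent coordinates. In the Gaussian case, the variance is $O(\|X\|_F^2/p^2)=o(1)$. Hence $\bar S_{ii}\approx\rho_\ell-e_i$ on layer $\ell$, where
$$\rho_\ell=1-\sum_{m<\ell}a^{2(\ell-1-m)}\big(b^2-\langle k(\bar S_{jj})\rangle_m\big).$$

Pass to a subsequence along which these numbers converge and the empirical law of $(e_i)$ in each layer converges. Let $n_\ell$ have the limiting law. Since $\bar S_{ii}\ge0$, we have $n_\ell\le\rho_\ell$. The recursion (8) follows, and it implies $\rho_\ell\le1$.

Replacing $K$ by $K+M\approx b^2I$ in $e_i$ gives $n_\ell\le\eta^2$ and
$$q_\ell-\mathbb En_\ell=\lim\frac1{2p}\mathbb E\operatorname{tr}(\delta P_\ell M\delta P_\ell^\top).$$
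Finally, $\lim p^{-1}\operatorname{tr}M_{mm}=b^2+a^2\rho_m-\rho_{m+1}\le1-\rho_{m+1}$. This proves (9). ∎

#### A.6.2 Linearization and its determinant

Add to $\mathcal T$ the condition that each product of $j$ consecutive weight matrices has norm at most $j+2$. It holds with probability tending to one. This follows by induction from Gaussian concentration and the Chevet–Gordon bound $\mathbb E\|WX\|\le\|X\|+\|X\|_F/\sqrt p$, because each product has squared Frobenius norm $(1+o(1))p$. Since $|a|<1$, we then have $\|A_\ell\|,\|P_\ell\|\le C$.

Put $w_\ell=\beta\chi^{L-1-\ell}$. Let $\dot A,\dot P$ be the derivatives of $A,P$ at a base point $W^\circ$ in the direction $\dot\theta$. For $n\le L$, define a symmetric matrix $F_n$ on the first $n$ layers by
$$\frac{\dot\theta^\top F_n\dot\theta}{p^2}=\frac1p\sum_{\ell\le n}w_\ell\big(\|\dot A_\ell\|_F^2+b^2\|\dot P_\ell\|_F^2\big).\tag{10}$$
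Keeping only the blocks $\dot A_1$ and $\dot P_{\ell,\ell-1}$ gives
$$F_n\succeq c\operatorname{diag}(\chi^{L-\ell}I)_{\ell\le n}.\tag{11}$$

**Lemma 5.**

1. Suppose that $W,W',W^\circ\in\mathcal T$ are within $C/L$ of each other in operator norm in layers $1,\dots,n$. Then $\|\delta A_\ell\|,\|\delta P_\ell\|\le C'/L$ for $\ell\le n$. For $\dot\theta=\theta-\theta'$, replacing $\dot A,\dot P$ by $\delta A,\delta P$ changes (10) by a factor $1+O(1/L)$.
2. The fixed points $\nu_\alpha$ exist and are unique. If $L-n=o(\sqrt L)$, then $N^{-1}\ln\det F_n$ converges in probability, as $p\to\infty$, to $\frac{L-1}2\ln\chi+J+o_L(1)$.

*Proof.* (1) Telescoping a product of length $j=\ell-m$ gives
$$\|\delta P_{\ell m}\|\le\frac{Cj^3|a|^{j-1}}L,\qquad\|\delta P_{\ell m}-\dot P_{\ell m}\|_F\le\frac{Cj^4|a|^{j-1}}L\sum_{m<r\le\ell}\|W_r-W_r'\|_F.$$
The same bounds hold for $A_\ell$ with $m=0$. The coefficients decay geometrically in $j$, and $w_\ell\le w_r$ for $r\le\ell$. So the weighted sum of squared errors is at most $CL^{-2}\sum_rw_r\|W_r-W_r'\|_F^2$. The claim follows from (11).

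(2) Drop the superscript of $W^\circ$, and define
$$H_0=\Omega,\qquad H_\ell=b^2I+a^2W_\ell H_{\ell-1}W_\ell^\top,$$
$$B_n=w_nI,\qquad B_\ell=w_\ell I+a^2W_{\ell+1}^\top B_{\ell+1}W_{\ell+1}.$$
Consider the linear network in which each $u_\ell$ is replaced by independent noise of covariance $b^2I$. Its layers have covariances $H_\ell$. The right side of (10) equals $p^{-1}\sum_\ell w_\ell\mathbb E\|\dot z_\ell\|^2$, where $\dot z_\ell=\dot W_\ell h_{\ell-1}+aW_\ell\dot z_{\ell-1}$.

Put $\Pi_{\ell m}=a^{\ell-m}W_\ell\cdots W_{m+1}$. Expanding the squares gives the blocks
$$F_{\ell m}=(B_\ell\Pi_{\ell m})\otimes(\Pi_{\ell-1,m-1}H_{m-1})\qquad(\ell\ge m).$$
For $m<\ell$, we have $F_{\ell m}=X_\ell F_{\ell-1,m}$ with $X_\ell=(aB_\ell W_\ell B_{\ell-1}^{-1})\otimes(aW_{\ell-1})$. Block elimination therefore leaves the pivot $B_1\otimes\Omega$ and, for $\ell\ge2$, the pivots
$$B_\ell\otimes H_{\ell-1}-(a^2B_\ell W_\ell B_{\ell-1}^{-1}W_\ell^\top B_\ell)\otimes(H_{\ell-1}-b^2I).$$
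The matrices $a^2W_\ell B_{\ell-1}^{-1}W_\ell^\top B_\ell$ and $I-w_{\ell-1}B_{\ell-1}^{-1}$ have the same eigenvalues. Multiplying the determinants of the pivots gives
$$\ln\det F_n=p\ln\det\Omega+p^2\ln w_n+\sum_{\ell=1}^{n-1}\sum_{i,j}\ln\big(w_\ell\lambda_i(H_\ell)+b^2\lambda_j(B_\ell)-b^2w_\ell\big).$$

By the Marchenko–Pastur theorem, the spectral laws of $H_\ell$ and $\chi^{\ell-L}B_\ell$ converge. Their limits are obtained by iterating the map of Section 3, with $\alpha=a^2$ and $\alpha=a^2/\chi$ respectively.

That map is an $\alpha$-contraction in the Wasserstein-1 distance. This follows from Mirsky's inequality and $\mathbb E\|W(X-X')W^\top\|_{\rm tr}\le\|X-X'\|_{\rm tr}$. It therefore has a unique fixed point, which the iterates approach geometrically.

Finally, $\chi^{\ell-L}w_\ell=\beta/\chi$, and the integrand of $J$ is Lipschitz on $\{s\ge b^2,\ t\ge\beta/\chi\}$. Summing over $\ell$ gives the claim. ∎

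We shrink $\mathcal T$ so that the convergence in Lemma 5(2) is uniform on it.

Write $\Phi(t)=\mathbb Ee^{-tZ_\infty}$. This function decreases continuously from $1$ to $0$, is $1$-Lipschitz, and satisfies $\Phi(\chi t)=\kappa(\Phi(t))$. Its inverse $\Lambda$, with $\Lambda(0)=\infty$, therefore satisfies
$$\Lambda(\kappa(\rho))=\chi\Lambda(\rho),\qquad\Lambda(\rho-s)\ge\Lambda(\rho)+s\quad(0\le s\le\rho).\tag{12}$$

#### A.6.3 Converse

Fix $0<t_1<t_2<t$. Suppose that, for arbitrarily large $L$ and infinitely many $p$, a partition of rate $R=R_L(t)$ has mean value at least $\Phi(t_1)$. Apply Lemma 3 and discard cells of negligible total mass. We obtain a pure cell of measure at least $2^{-NR-o(N)}$ and value at least $\Phi(t_1)-o(1)$.

**Step 1: the early weights are nearly determined.** In Lemma 4, put $s_\ell=k(\rho_\ell)-\mathbb Ek(\rho_\ell-n_\ell)\ge0$. Then $\rho_{\ell+1}=\kappa(\rho_\ell)-s_\ell$. For any sequence of pure cells with limiting value at least $\Phi(t_2)$, (12) gives
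$$\sum_{\ell<L}\chi^{L-1-\ell}s_\ell\le t_2,\qquad1-\rho_\ell\le\Lambda(\rho_\ell)\le t_2\chi^{\ell-L}.\tag{13}$$
In particular, $\rho_\ell\ge\Phi(t_2)$. Convexity of $k$ gives $s_\ell\ge\mathbb En_\ell\,k(\rho_\ell)/\rho_\ell\ge c\,\mathbb En_\ell$. Using (9) with $\eta=C$, we obtain $q_\ell\le C\chi^{\ell-L}$ for $\ell<L$. Hence, for large $p$,
$$\mathbb E\|W_\ell-W_\ell'\|_F^2\le Cp\chi^{\ell-L}.$$

**Step 2: localization in operator norm.** Put $n=L-\lceil\ln^2L\rceil$. Outside a fraction $1/L$ of the cell, the first $n$ layers lie in a Frobenius ball of squared radius $CLp\chi^{n-L}$.

Apply the dual Sudakov inequality to the norm $\max_{\ell\le n}\|W_\ell\|$. This ball splits into at most $\exp(Cp^2L^3\chi^{n-L})\le2^{p^2}$ pieces of diameter $1/L$.

Apply Lemma 3 again. Refinement does not decrease the mean value, and we discarded a fraction at most $1/L+o(1)$. For large $L$, we therefore obtain a pure cell $T$ such that

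- its value is at least $\Phi(t_2)$;
- $\gamma(T)\ge2^{-NR-2p^2}$;
- its operator-norm diameter is at most $1/L$ in layers $1,\dots,n$.

**Step 3: entropy.** Apply Lemma 4 and (13) to this cell. For $\ell\le n$, Lemma 5(1) gives $n_\ell\le C/L^2$, while $\rho_\ell\ge1-t_2\chi^{n-L}$. Since $k'(\rho)\uparrow\beta$ as $\rho\uparrow1$, we have, uniformly in $\ell\le n$,
$$s_\ell\ge(\beta-o_L(1))\,\mathbb En_\ell,\qquad q_\ell\le\mathbb En_\ell+CL^{-2}\chi^{\ell-L}.$$
By (13), $\sum_{\ell\le n}w_\ell q_\ell\le t_2+o_L(1)$.

Take the base point $W^\circ$ in $T$, and let $V$ be the covariance of $\theta_{\le n}$ under $\gamma(\cdot|T)$. Lemma 5(1) gives $\operatorname{tr}(F_nV)\le(t_2+o_L(1))p^2$. By the arithmetic–geometric mean inequality,
$$\det(F_nV)\le\Big(\frac{t_2+o_L(1)}n\Big)^{np^2}.$$
Marginalization decreases divergence, and Gaussian laws maximize entropy at given covariance. With (T1), this yields
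$$\ln\frac1{\gamma(T)}\ge-\frac12\ln\det V-o(N).$$
By Lemma 5(2), the right side is at least $N\ln2\,(R_L(t_2)-o_L(1))$.

It follows that $R_L(t)\ge R_L(t_2)-o_L(1)$. This is impossible, because $R_L(t_2)-R_L(t)=\frac12\log_2(t/t_2)>0$. Letting $t_1\uparrow t$ in (4) proves the lower bound.

#### A.6.4 Achievability

Fix $t_1>t$. Draw $\theta^\circ\sim\gamma$, let $F=F_L$ at this base point, and put $\Gamma=\big((L/t_1)F+L^2I\big)^{-1}$. With $Y$ and $E$ conditionally independent, set
$$\hat\theta=\sqrt{1-L^{-2}}\,\theta^\circ+Y,\qquad\theta=\hat\theta+E,\qquad Y\sim\mathcal N(0,L^{-2}I-\Gamma),\qquad E\sim\mathcal N(0,\Gamma).$$
Then $\theta\sim\gamma$. With probability tending to one,
$$W,W^\circ\in\mathcal T,\qquad\max_\ell\|W_\ell-W_\ell^\circ\|\le C/L,\qquad E^\top FE/p^2\le t_1+o(1).\tag{14}$$

The information density of $\theta$ and $(\theta^\circ,\hat\theta)$ is $-\frac12\log_2\det\Gamma+o(N)$. By (11),
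$$\ln\det(I+t_1LF^{-1})\le p^2\sum_{j\ge0}\ln(1+CL\chi^{-j})\le Cp^2\ln^2L.$$
By Lemma 5(2), the information density is therefore at most $N(R_L(t_1)+o_L(1))$.

Apply the covering lemma to the event (14), and refine the resulting partition by Lemma 3. For large $L$, its rate is below $R_L(t)$. All but $o(1)$ of the mass lies in pure cells on which (14) holds for one fixed pair $(\theta^\circ,\hat\theta)$.

In such a cell, the variance in the quadratic form $F$ is at most the mean squared distance to $\hat\theta$. Lemma 5(1) thus gives
$$\sum_\ell w_\ell q_\ell\le t_1+o_L(1),\qquad q_\ell\le C/L^2.$$
By (8) and (9), $\rho_{\ell+1}\ge\kappa(\rho_\ell)-\beta q_\ell$. Also $1-\kappa(\rho)\le\chi(1-\rho)$. For fixed $h$, it follows that
$$1-\rho_{L-h}\le\chi^{-h}(t_1+o_L(1)).$$

Over the last $h$ layers, the errors $q_\ell$ contribute $o_L(1)$. For $\chi^h>t_1$, the value of every such cell is therefore at least
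$$\kappa^{\circ h}(1-t_1\chi^{-h})-o_L(1)=\mathbb E(1-t_1\chi^{-h})^{Z_h}-o_L(1),$$
where $\kappa^{\circ h}$ is the $h$-fold composition. As $h\to\infty$, the expectation tends to $\Phi(t_1)$. Letting $t_1\downarrow t$ in (4) proves the upper bound, and with it Theorem 3. ∎
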